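# A Short Proof of the Error Bound for Multilevel Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Bayesian quadrature estimates the integral of an expensive model from evaluations at several levels of accuracy. Its error bound, due to Li et al. (2023), rests on two substantial results: a sampling inequality and a theorem proved by band-limited interpolation. We give a short proof that uses neither, and that needs no polynomial approximation. Both results are replaced by one inequality, obtained by cutting the domain into small copies of itself. The proof covers every dimension and all real smoothness orders above $d/2$, including integrands rougher than the kernel. For such integrands, the original quasi-uniformity assumption must be read in its usual sense of a bounded mesh ratio. We show that the bound is false under the printed fill-distance condition alone, and that our dependence on the mesh ratio has the best possible exponent.

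## 1 INTRODUCTION

Many integrals in science and engineering involve a model that can only be run a few times at full accuracy. Multilevel methods respond by moving most evaluations to cheaper approximations of the model (Giles, 2015). Bayesian quadrature (BQ; O'Hagan, 1991; Briol et al., 2019) instead extracts more from each evaluation by exploiting smoothness. The two ideas were combined by Li et al. (2023) in *multilevel Bayesian quadrature* (MLBQ). Their main result, Theorem 2 of that paper, says that a level with $n_l$ points contributes an error of order $n_l^{-\tau_l/d}$. Here $\tau_l$ is the smaller of the smoothness of the kernel and that of the integrand.

Summing over levels is only the triangle inequality, so all the difficulty lies in the estimate for one level. Li et al. obtain that estimate from Theorem 4.1 of Arcangéli et al. (2007) and Theorem 4.2 of Narcowich et al. (2006). Our aim is to prove it directly. Apart from elementary Fourier and Hilbert space arguments, we use one textbook fact: the equivalence of two Sobolev norms on a fixed box.

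The original statement needs one correction. Its proof uses a bound on the mesh ratio of the points, which does not follow from the printed assumptions. We therefore keep these assumptions and make the mesh ratio explicit in Theorem 2. This gives the original bound as printed when the integrand is at least as smooth as the kernel, and for all quasi-uniform points otherwise. Theorem 3 shows that the correction cannot be avoided.

## 2 BACKGROUND

This section fixes notation and describes the earlier proofs.

**Bayesian Quadrature.** Let $\Pi$ be a probability distribution on $\Omega\subseteq\mathbb R^d$ and write $\Pi[f]=\int_\Omega f\,d\Pi$. Let $c$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H(c)$. Conditioning a zero-mean Gaussian process with covariance $c$ on the values of $f$ at distinct points $W=\{\omega_1,\dots,\omega_n\}\subset\Omega$ gives the posterior mean
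$$If=c(\cdot,W)\,c(W,W)^{-1}f(W).$$
The BQ estimator is $\Pi[If]$. Every RKHS below contains the smooth bump functions, so point evaluations are linearly independent and $c(W,W)$ is invertible.

The function $If$ agrees with $f$ on $W$ and depends only on $f(W)$. For $f\in\mathcal H(c)$, the residual $f-If$ is thus orthogonal to each $c(\cdot,\omega_i)$. Hence $I$ is an orthogonal projection on $\mathcal H(c)$, and
$$\|f-If\|_{\mathcal H(c)}\le\|f\|_{\mathcal H(c)}.\tag{1}$$

For $n\ge2$, the *fill-distance*, *separation radius* and *mesh ratio* of $W$ are
$$h=\sup_{x\in\Omega}\min_i|x-\omega_i|,\qquad q=\tfrac12\min_{i\ne j}|\omega_i-\omega_j|,\qquad \rho=h/q.$$
If $\Omega$ is convex then $\rho\ge1$, since the midpoint of a closest pair is at distance $q$ from $W$. A family of point sets is *quasi-uniform* if its mesh ratios are bounded (Wendland, 2004).

**Multilevel Bayesian Quadrature.** Let $f_0,\dots,f_L$ be the approximations of the integrand, and set $f_{-1}=0$. Level $l$ has a kernel $c_l$ and a set $W_l$ of $n_l$ points, which determine $I_l$, $h_l$ and $\rho_l$. With zero prior means, the estimator and its error are
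$$\hat\Pi_{\mathrm{MLBQ}}[f_L]=\sum_{l=0}^L\Pi[I_l(f_l-f_{l-1})],\qquad \mathrm{Err}(\hat\Pi_{\mathrm{MLBQ}})=\big|\Pi[f_L]-\hat\Pi_{\mathrm{MLBQ}}[f_L]\big|.$$

**Sobolev Spaces.** For $s\ge0$, the norm of $H^s=H^s(\mathbb R^d)$ is given by $\|U\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat U(\xi)|^2d\xi$, where the Fourier transform is unitary. A change of variables gives
$$\|U(\lambda\,\cdot)\|_{H^s}\le\lambda^{s-d/2}\|U\|_{H^s}\qquad(\lambda\ge1).\tag{2}$$

Let $\Omega$ be a bounded box with non-empty interior. The space $W_2^s(\Omega)$ consists of the restrictions of functions in $H^s$, with norm $\|u\|_s=\min\{\|U\|_{H^s}:U|_\Omega=u\}$. In particular, $\|u\|_0=\|u\|_{L^2(\Omega)}\le\|u\|_s$. The other usual definitions give equivalent norms and affect only the constants.

For $s>d/2$ we always use the continuous representative on $\overline\Omega$. With $\theta=\min\{1,(s-d/2)/2\}$, we then have
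$$|u(x)|\le C\|u\|_s,\qquad |u(x)-u(y)|\le C|x-y|^\theta\|u\|_s,\tag{3}$$
where $C$ depends on $s$ and $d$. To see this, apply Fourier inversion and Cauchy–Schwarz to an extension of $u$, using $|e^{ix\cdot\xi}-e^{iy\cdot\xi}|\le2|x-y|^\theta|\xi|^\theta$ and $2s-2\theta>d$.

Write $s=k+\sigma>0$ with $k$ an integer and $0\le\sigma<1$. For a box $Q$, define
$$|u|_{s,Q}^2=\begin{cases}\displaystyle\sum_{|\nu|=k}\int_Q|D^\nu u|^2,&\sigma=0,\\[2ex]\displaystyle\sum_{|\nu|=k}\int_Q\int_Q\frac{|D^\nu u(x)-D^\nu u(y)|^2}{|x-y|^{d+2\sigma}}\,dx\,dy,&\sigma>0.\end{cases}$$
The textbook fact that we use is the following (Triebel, 1978, Sections 4.2 and 4.4). A function lies in $W_2^s(\Omega)$ exactly when its weak derivatives of order at most $k$ are square-integrable and $|u|_{s,\Omega}<\infty$. Moreover, for some $C$ depending only on $s$ and $\Omega$,
$$C^{-1}\|u\|_s^2\le\|u\|_0^2+|u|_{s,\Omega}^2\le C\|u\|_s^2.\tag{4}$$
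This statement involves no point set, kernel or rate of convergence.

**Existing Error Estimates.** Error bounds for BQ are commonly deduced from bounds for kernel interpolation; see Mahsereci and Karvonen (2026) for a survey. Two ingredients are needed.

The first is the *zeros inequality*: $\|u\|_0\le Ch^\alpha\|u\|_\alpha$ when $u$ vanishes on $W$. For integer orders it goes back to Duchon (1978) and Madych and Potter (1985). The versions for real orders (Narcowich et al., 2005; Arcangéli et al., 2007) approximate $u$ locally by polynomials, and then control these polynomials through their values at scattered points.

The second handles functions outside the RKHS, by replacing them with smoother functions having the same values on $W$. Narcowich et al. (2006) use a band-limited interpolant; see Wenzel (2026) for a recent account of the resulting estimates. Brownlee and Light (2004) and Brownlee (2005) make the function polynomial near each point, using local Lagrange interpolation and extension operators, and then apply a mollifier with vanishing moments. Kanagawa et al. (2020) combine band-limited approximation with disjoint bumps, for integrands with an integer number of bounded, uniformly continuous derivatives.

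We take the replacement strategy from these works, and our bumps are closest to those of Kanagawa et al. (2020). Rescaling and summing local estimates is Duchon's technique, and absorbing lower-order terms is a familiar device for Poincaré-type inequalities (e.g., Pesenson, 2004). The single-level estimate that we reach is essentially that of Narcowich et al. (2006). Our contribution is the short route to it, together with Theorem 3.

## 3 METHODOLOGY

Let $\Omega$ be a closed bounded box and $N\ge1$ an integer. Cutting each side into $N$ equal parts divides $\Omega$ into $N^d$ closed *tiles* $Q=t_Q+N^{-1}\Omega$. For a function $u$ on $\Omega$, let
$$u_Q(x)=u(t_Q+x/N),\qquad x\in\Omega,$$
be its restriction to $Q$, enlarged to the size of $\Omega$.

**Proposition 1.** *For each $s>0$ there is a constant $C$, depending only on $s$ and $\Omega$, such that for all $N\ge1$ and $u\in W_2^s(\Omega)$,*
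$$N^{-d}\sum_Q\|u_Q\|_s^2\le C\big(\|u\|_0^2+N^{-2s}\|u\|_s^2\big).\tag{5}$$

The proof, in Appendix A.1, is a change of variables. We obtain both ingredients from (5) by choosing the size of the tiles.

First, take tiles much larger than $h$. If $u$ vanishes on $W$, then each $u_Q$ has closely spaced zeros, and Hölder continuity bounds $\|u\|_0^2$ by a small multiple of the left side of (5). The term $\|u\|_0^2$ on the right can then be absorbed, leaving the full rate $N^{-s}$. Any positive Hölder exponent suffices, however large $s$ is. This is why polynomials are not needed.

Second, take tiles of diameter at most $q$. Each contains at most one point, so (5) controls $\sum_i u(\omega_i)^2$. We apply this to the high-frequency part of the integrand, which can then be replaced by small disjoint bumps without changing the data.

## 4 THEORY

We work under the six assumptions of Li et al. (2023).

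- **A1.** $\Omega$ is a product of $d$ non-empty intervals.
- **A2.** $\Pi$ has a density $\pi$ with $\|\pi\|_{L^\infty(\Omega)}<\infty$.
- **A3.** For every $l$, $\mathcal H(c_l)=W_2^{\alpha_l}(\Omega)$ with equivalent norms, where $\alpha_l>d/2$.
- **A4.** For every $l$, both $f_l$ and $f_{l-1}$ lie in $W_2^{\beta_l}(\Omega)$, where $\beta_l>d/2$.
- **A5.** There is $h_{\mathrm{qu}}>0$ such that $h_l\le h_{\mathrm{qu}}n_l^{-1/d}$ for every $l$.
- **A6.** All prior means are zero.

The box $\Omega$ has positive volume by A2 and is bounded by A5. Passing to its closure changes no norm, integral or fill-distance, so we may take it to be closed.

**Theorem 2.** *Let A1–A6 hold, let each $n_l\ge2$, and put $\tau_l=\min\{\alpha_l,\beta_l\}$. Then*
$$\mathrm{Err}(\hat\Pi_{\mathrm{MLBQ}})\le\|\pi\|_{L^\infty(\Omega)}\sum_{l=0}^La_l\,\rho_l^{\alpha_l-\tau_l}\,\|f_l-f_{l-1}\|_{\tau_l}\,n_l^{-\tau_l/d},\tag{6}$$
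*where $a_l$ depends only on $\alpha_l,\beta_l,c_l,h_{\mathrm{qu}},d$ and $\Omega$. In particular, suppose that $\rho_l\le h_{\mathrm{qu}}$ at those levels, if any, where $\beta_l<\alpha_l$. Then, with constants depending on the same quantities,*
$$\mathrm{Err}(\hat\Pi_{\mathrm{MLBQ}})\le\|\pi\|_{L^\infty(\Omega)}\sum_{l=0}^La_l\,\|f_l-f_{l-1}\|_{\tau_l}\,n_l^{-\tau_l/d}.\tag{7}$$

Appendix A.2 contains the proof. Inequality (7) is the bound of Li et al. (2023), here without the requirement that the $n_l$ be large. When $\beta_l\ge\alpha_l$, nothing beyond A5 is asked of the points. When $\beta_l<\alpha_l$, every quasi-uniform family is covered, since $h_{\mathrm{qu}}$ may be enlarged.

The factor $\rho_l^{\alpha_l-\tau_l}$ also appears in the original proof (Li et al., 2023, Appendix B.4). There A5 is called quasi-uniformity and is said to imply a bound on $\rho_l$, which is then included in $a_l$. This implication fails: adding a point very close to an existing one makes $\rho_l$ arbitrarily large without increasing $h_l$. The next result shows that no other argument could remove the factor.

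**Theorem 3.** *Let $\Omega=[0,1]^d$, let $\Pi$ be uniform, and let $L=0$. Fix any $d/2<\beta<\alpha$ and $0\le\kappa<\alpha-\beta$. There are a kernel, an integrand, and a sequence of point sets with sizes tending to infinity, such that A1–A6 hold with $\alpha_0=\alpha$, $\beta_0=\beta$ and a fixed $h_{\mathrm{qu}}$, but along this sequence*
$$\limsup\ \rho_0^{-\kappa}\,\mathrm{Err}(\hat\Pi_{\mathrm{MLBQ}})=\infty.$$

The proof is in Appendix A.3 and is not needed for Theorem 2. Taking $\kappa=0$ shows that, whenever $\beta<\alpha$, the printed assumptions do not even guarantee a bounded error. The other values of $\kappa$ show that the exponent of $\rho_l$ in (6) cannot be lowered.

## 5 CONCLUSION

We have derived the MLBQ error bound from a single rescaling inequality, used once at the scale of the fill-distance and once at the scale of the separation radius. Integer and fractional orders are treated together. The mesh ratio matters only at levels where the kernel is smoother than the integrand, and there the assumptions allow no smaller power of it than the one in (6).

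---

# Supplementary Material

Appendices A.1 and A.2 form the complete proof of the error bound. Appendix A.3 gives the counterexample.

## A PROOFS

### A.1 Proof of Proposition 1

*Proof.* Changing variables gives
$$\|u_Q\|_0^2=N^d\|u\|_{L^2(Q)}^2,\qquad |u_Q|_{s,\Omega}^2=N^{d-2s}|u|_{s,Q}^2.$$
The tiles overlap only in null sets, and so do the sets $Q\times Q\subseteq\Omega\times\Omega$. Therefore
$$N^{-d}\sum_Q\big(\|u_Q\|_0^2+|u_Q|_{s,\Omega}^2\big)\le\|u\|_0^2+N^{-2s}|u|_{s,\Omega}^2.$$
Now apply (4) to each $u_Q$ and to $u$. ∎

### A.2 Proof of Theorem 2

*Proof.* We first fix a level and drop its index. We claim that
$$\|f-If\|_0\le C\rho^{\alpha-\tau}h^\tau\|f\|_\tau\qquad\text{for all }f\in W_2^\beta(\Omega).\tag{8}$$
Throughout the proof of (8), constants depend only on $\alpha,\beta,c,d$ and $\Omega$.

**Step 1: the case $\beta\ge\alpha$.** Let $u\in W_2^\alpha(\Omega)$ vanish on $W$. Let $\ell$ be the shortest side length of $\Omega$, and consider an integer $N\ge1$ with $Nh\le\ell/2$. The sides of a tile $Q$ then have length at least $2h$. So each $x\in Q$ is within $\sqrt d\,h$ of the centre of a closed ball of radius $h$ contained in $Q$. This ball contains a point of $W$, so $u$ has a zero in $Q$ within $(1+\sqrt d)h$ of $x$. The second inequality in (3), applied to $u_Q$, gives
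$$\sup_Q|u|\le C(Nh)^\theta\|u_Q\|_\alpha.$$
Each tile has volume $|\Omega|N^{-d}$. Squaring, summing over the tiles and using (5), we obtain
$$\|u\|_0^2\le C_1(Nh)^{2\theta}\big(\|u\|_0^2+N^{-2\alpha}\|u\|_\alpha^2\big).$$
Fix $h_0\in(0,\ell/2]$ with $C_1h_0^{2\theta}\le1/2$. If $h\le h_0$, take $N=\lfloor h_0/h\rfloor\ge h_0/(2h)$. Absorbing the first term on the right leaves $\|u\|_0\le N^{-\alpha}\|u\|_\alpha$, and hence
$$\|u\|_0\le(2h/h_0)^\alpha\|u\|_\alpha.$$
This also holds if $h>h_0$, because $\|u\|_0\le\|u\|_\alpha$. Taking $u=g-Ig$ and using (1) and A3, we conclude that
$$\|g-Ig\|_0\le Ch^\alpha\|g\|_\alpha\qquad\text{for all }g\in W_2^\alpha(\Omega).\tag{9}$$
This proves (8) when $\beta\ge\alpha$.

**Step 2: the case $\beta<\alpha$.** Let $R$ be the diameter of $\Omega$ and now take $N=\lceil R/q\rceil$, so that $R/q\le N\le2R/q$. Extend $f$ to $F\in H^\beta$ with $\|F\|_{H^\beta}=\|f\|_\beta$. Write $f=p+r$, where $p$ and $r$ are the restrictions to $\Omega$ of the functions with Fourier transforms $\hat F\,\mathbf 1_{\{|\xi|\le N\}}$ and $\hat F\,\mathbf 1_{\{|\xi|>N\}}$. By the definition of the norms,
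$$\|p\|_\alpha\le CN^{\alpha-\beta}\|f\|_\beta,\qquad\|r\|_0\le N^{-\beta}\|f\|_\beta,\qquad\|r\|_\beta\le\|f\|_\beta.\tag{10}$$
Each tile has diameter $R/N\le q$, so it contains at most one point of $W$. The first inequality in (3), followed by (5) and (10), gives
$$N^{-d}\sum_ir(\omega_i)^2\le CN^{-d}\sum_Q\|r_Q\|_\beta^2\le CN^{-2\beta}\|f\|_\beta^2.\tag{11}$$

Fix a smooth function $\phi$ with $\phi(0)=1$ and support in $\{|x|<R\}$, and set
$$B=\sum_ir(\omega_i)\,\phi(\cdot-N\omega_i),\qquad b=B(N\,\cdot)|_\Omega.$$
The points $N\omega_i$ are at least $2R$ apart, so the summands have disjoint supports. Thus $b=r$ on $W$. The summands are also orthogonal in $H^M$ for the integer $M=\lceil\alpha\rceil$, because the inner product of $H^M$ is a sum of integrals of products of derivatives. By (2) and (11), for $s\in\{0,\alpha\}$,
$$\|b\|_s\le N^{s-d/2}\|B\|_{H^M}=N^{s-d/2}\|\phi\|_{H^M}\Big(\sum_ir(\omega_i)^2\Big)^{1/2}\le CN^{s-\beta}\|f\|_\beta.\tag{12}$$

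The function $g=p+b\in W_2^\alpha(\Omega)$ agrees with $f$ on $W$, so $If=Ig$ and $f-If=(r-b)+(g-Ig)$. Combining (9), (10) and (12),
$$\|f-If\|_0\le C\big(N^{-\beta}+h^\alpha N^{\alpha-\beta}\big)\|f\|_\beta\le Ch^\beta\big(\rho^{-\beta}+\rho^{\alpha-\beta}\big)\|f\|_\beta.$$
Since $\rho\ge1$, this proves (8).

**Step 3: summing over levels.** Put $\Delta_l=f_l-f_{l-1}$, which lies in $W_2^{\beta_l}(\Omega)$ by A4. Since $f_L=\sum_l\Delta_l$, the triangle and Cauchy–Schwarz inequalities give
$$\mathrm{Err}(\hat\Pi_{\mathrm{MLBQ}})\le\sum_{l=0}^L\big|\Pi[\Delta_l-I_l\Delta_l]\big|\le\|\pi\|_{L^\infty(\Omega)}|\Omega|^{1/2}\sum_{l=0}^L\|\Delta_l-I_l\Delta_l\|_0.$$
Applying (8) and A5 to each term yields (6). Under the condition for (7), each factor $\rho_l^{\alpha_l-\tau_l}$ is at most $h_{\mathrm{qu}}^{\alpha_l-\tau_l}$ and can be included in $a_l$. ∎

### A.3 Proof of Theorem 3

*Proof.* Let $c$ be the reproducing kernel of $W_2^\alpha(\Omega)$, and write $\langle\cdot,\cdot\rangle$ for the inner product of this space. For $g\in W_2^\alpha(\Omega)$, set $c_g(x,y)=c(x,y)+g(x)g(y)$. Both $c_g-c$ and $(1+\|g\|_\alpha^2)c-c_g$ are positive semi-definite, the latter by Cauchy–Schwarz. Kernels that dominate each other up to constants in this sense have the same RKHS with equivalent norms (Aronszajn, 1950, Part I, Section 7). So every $c_g$ satisfies A3. We show that one of them has the required property.

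**The points.** Let $M=\lceil\alpha\rceil$. For each $k\ge2$, choose a non-zero smooth function $\psi_k\ge0$ supported in $(1-1/k,1)^d$, and put $\eta_k=\Pi[\psi_k]/\|\psi_k\|_\alpha>0$. Then choose $\varepsilon_k>0$ so small that
$$(M+1)\varepsilon_k\le1/k\qquad\text{and}\qquad\eta_k\,\varepsilon_k^{-(\alpha-\beta-\kappa)}\ge k.\tag{13}$$
With $e_1$ the first coordinate vector, let
$$W^{(k)}=\{1/k,2/k,\dots,1\}^d\cup\{j\varepsilon_ke_1:j=0,\dots,M\}.$$
This set has $k^d+M+1$ points and fill-distance at most $\sqrt d/k$, so A5 holds with $h_{\mathrm{qu}}=\sqrt d\,(M+2)^{1/d}$. Its separation radius is $\varepsilon_k/2$, so its mesh ratio satisfies $\rho_{(k)}\le2\sqrt d/\varepsilon_k$.

Let $J_k$ and $J_k^g$ be the interpolation operators on $W^{(k)}$ for $c$ and $c_g$. Let $v_k\in W_2^\alpha(\Omega)$ represent the error functional, so that $\langle v_k,g\rangle=\Pi[g-J_kg]$. Since $\psi_k$ vanishes on $W^{(k)}$, we have $\|v_k\|_\alpha\ge\eta_k$.

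**A consequence of bounded errors.** Suppose, for a contradiction, that $\rho_{(k)}^{-\kappa}\,\Pi[f-J_k^gf]$ is bounded in $k$ for each $f\in W_2^\beta(\Omega)$ and each $g\in W_2^\alpha(\Omega)$. The Sherman–Morrison formula gives
$$J_k^gf=J_kf+\frac{\langle J_kf,g\rangle}{1+\|J_kg\|_\alpha^2}\,(g-J_kg).$$
Apply $\Pi$ to this identity, and note that $J_k=J_k^0$ and $\|J_kg\|_\alpha\le\|g\|_\alpha$. It follows that $\rho_{(k)}^{-\kappa}\langle J_kf,g\rangle\langle v_k,g\rangle$ is bounded in $k$ for each $f$ and $g$. By polarisation in $g$, the continuous trilinear forms
$$T_k(f,g,g')=\rho_{(k)}^{-\kappa}\big(\langle J_kf,g\rangle\langle v_k,g'\rangle+\langle J_kf,g'\rangle\langle v_k,g\rangle\big)$$
are pointwise bounded. The uniform boundedness principle, applied in each argument in turn, gives $|T_k(f,g,g')|\le C\|f\|_\beta\|g\|_\alpha\|g'\|_\alpha$. Here and below, $C$ is independent of $k$ and of the functions.

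Take $g=J_kf$ and $g'=v_k$. The second term of $T_k$ is then a square, so $\|v_k\|_\alpha\|J_kf\|_\alpha\le C\rho_{(k)}^\kappa\|f\|_\beta$. Hence
$$\eta_k\|J_kf\|_\alpha\le C\varepsilon_k^{-\kappa}\|f\|_\beta\qquad\text{for all }k\ge2\text{ and }f\in W_2^\beta(\Omega).\tag{14}$$

**The contradiction.** Fix a smooth function $\chi$ with $\chi(0)=1$ and support in $\{|x|<1\}$, and take $f=\chi(\cdot/\varepsilon_k)|_\Omega$. By (2), $\|f\|_\beta\le C\varepsilon_k^{d/2-\beta}$. Any extension $U\in H^\alpha$ of $J_kf$ takes the values $1,0,\dots,0$ at the points $j\varepsilon_ke_1$, $j=0,\dots,M$. By Fourier inversion and Cauchy–Schwarz,
$$1=\sum_{j=0}^M(-1)^j\binom MjU(j\varepsilon_ke_1)\le\Big(\int_{\mathbb R^d}\frac{|1-e^{i\varepsilon_k\xi_1}|^{2M}}{|\xi|^{2\alpha}}\,d\xi\Big)^{1/2}\|U\|_{H^\alpha}=C\varepsilon_k^{\alpha-d/2}\|U\|_{H^\alpha}.$$
The integral is finite because $M\ge\alpha>d/2$. Thus $\|J_kf\|_\alpha\ge C^{-1}\varepsilon_k^{d/2-\alpha}$. Inserting both estimates into (14) shows that $\eta_k\varepsilon_k^{-(\alpha-\beta-\kappa)}$ is bounded in $k$, which contradicts (13). ∎
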